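\documentclass[aps,pre,twocolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Worst-Case Cost of a Poor Initial Guess in Wang-Landau Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the number of black-box trial moves that any algorithm needs to compute a density of states, in the worst case over systems and initial configurations. Suppose there are $N$ macrostates of entropy at most $L$, the walk with exact flat-histogram weights mixes in $\tau$ steps, and the initial guess is off by at most a factor $\kappa$. For fixed accuracy, $L\ge N$, subexponential $\tau$, and $(\ln L)^{10}\lesssim\kappa\le\min\{N,\tau\}$, the optimal cost is of order $\kappa L\tau$. A run with frozen weights attains it, so adaptation gains only a constant factor in this range. For $L=\tau=N$, neither estimate of Zhou and Bhatt, $N^3$ without a guess and $N^2$ with a guess correct up to a constant factor, can be lowered in this model.
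\end{abstract}

\maketitle

The Wang-Landau (WL) algorithm~\cite{WL} computes a density of states by adjusting the weights of a Metropolis walk until all macrostates are visited equally often. Its advantage over a multicanonical run with fixed weights~\cite{Berg} is that it can start from a poor guess. Convergence has been proved for several versions~\cite{Jacob,Fort}, and Dayal {\em et al.}~\cite{Dayal} measured how fast the walk moves once the weights are exact. Zhou and Bhatt~\cite{ZB} estimated the cost of getting there. They took the records in the histogram to be independent, and took both the largest entropy and the number of steps per uncorrelated visit to be proportional to the number $N$ of macrostates. The initial accumulation of the histogram then costs $O(N^3)$ steps and the measurements cost $O(N^2)$, and a proper initial guess brings the total down to $O(N^2)$. Later work limits the long-time decay of the error with independent records~\cite{ZS}. Lower bounds for all algorithms are known when independent canonical samples are supplied~\cite{HK,Guo}, and for sampling from a tree with approximate weights~\cite{Golowich}. These bounds do not count the trial moves spent on learning flat-histogram weights, and they leave three questions open: (i) Can a better schedule, or a different algorithm, beat $N^3$ and $N^2$? (ii) How accurate must a proper guess be? (iii) How much is gained by adapting the weights?

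Here we answer these questions in the worst case, for algorithms that explore the system only through trial moves from one given configuration. We take the number of steps per uncorrelated visit to be the mixing time $\tau$ of the walk with the exact weights. Unlike Ref.~\cite{ZB}, we do not assume that independent records are available while the weights are still wrong. Let $L$ bound the entropy of each macrostate, and let the guess be off by a factor $\kappa$ between a power of $\ln L$ and $\min\{N,\tau\}$. We show that relative error $\epsilon$ requires of order
\begin{equation}
\label{main}
\tau\,(\kappa L+N/\epsilon^2)
\end{equation}
trial moves, provided $N\tau/\epsilon$ is subexponential in $L$. This number also suffices when $L\ge N\ln N$, and for fixed $\epsilon$ when $L\ge N$. Independent records would give a cost logarithmic in $\kappa$, whereas Eq.~(\ref{main}) is linear in $\kappa$.

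The main result is the lower bound $\kappa L\tau$; the other bounds use standard tools. Its closest precedent is the work of Ding and Peres~\cite{Ding}, sharpened by Hermon and Peres~\cite{Hermon}. There a bounded change of edge weights slows a random walk by a factor as large as the logarithm of the number of states, because the perturbed walk misses shortcuts that the original one finds. We borrow this idea. Those results concern one perturbed walk, while our shortcuts must be hidden from every adaptive algorithm, and the slowdown must contain the extra factor $\kappa$.

We first fix the model. A system is a finite set $\Omega$ of configurations, divided into $N$ macrostates of sizes $1\le\rho_i\le e^L$, together with a symmetric stochastic matrix $Q$. The macrostate of $x$ is $i(x)$. The Metropolis walk with weights $\theta_i>0$ proposes $y$ from $Q(x,\cdot)$ and accepts it with probability $\min\{1,\theta_{i(x)}/\theta_{i(y)}\}$. The choice $\theta=\rho$ gives the {\em flat-histogram walk}, whose stationary law is $\pi(x)=1/(N\rho_{i(x)})$. We assume that, from every configuration, the law of this walk after $\tau$ steps is within total variation distance $1/4$ of $\pi$. A guess $\theta$ is {\em off by at most $\kappa$} if $\max_i(\rho_i/\theta_i)\le\kappa\min_i(\rho_i/\theta_i)$.

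An algorithm receives the parameters, such a guess, and one initial configuration. In a {\em trial move} it selects any configuration $x$ obtained so far, and receives a sample $y$ from $Q(x,\cdot)$ along with $i(y)$. It may store configurations and test them for equality, but it has no other access to the system. This covers the WL algorithm with any rules for the modification factor $f$ and for the separation $S$ between records. It also covers transition-matrix estimators and populations of walkers that are cloned, killed or confined to windows. The error of an output $\rho'_i\ge0$ is the root mean square relative error after normalization,
\[
\inf_{A>0}\bigg[\frac1N\sum_{i=1}^N\Big(\frac{A\rho'_i}{\rho_i}-1\Big)^2\bigg]^{1/2}.
\]
Let $T$ be the least number of trial moves with which some algorithm achieves error at most $\epsilon$ with probability at least $2/3$, for every admissible system, guess and initial configuration. We assume throughout that
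\begin{equation}
\label{range}
\begin{gathered}
3\le\kappa\le N,\quad \tau\ge\max\{\kappa,5\},\quad \epsilon\le1/20,\\
L\ge\max\{L_0,\,100\ln(N\tau/\epsilon)\},
\end{gathered}
\end{equation}
where $L_0$ is a large absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The benchmark is a run with $f=1$, which never changes the guess. We analyze it by comparison of Dirichlet forms~\cite{Holley} and the variational bound on autocorrelations~\cite{Kipnis}. Scale $\theta$ so that $\mu(x)=1/\theta_{i(x)}$ satisfies $\pi\le\mu\le\kappa\pi$. Put $Z=\mu(\Omega)\in[1,\kappa]$ and $\nu=\mu/Z$. Let $P$ be the lazy walk, which stays put with probability $1/2$ and otherwise makes a Metropolis step with weights $\theta$. It is reversible for $\nu$, has nonnegative spectrum, and has Dirichlet form
\[
{\cal E}(g)=\frac1{4Z}\sum_{x,y}Q(x,y)\min\{\mu(x),\mu(y)\}[g(x)-g(y)]^2 .
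\]
Every nontrivial eigenvalue $\xi$ of the flat-histogram walk obeys $|\xi|^\tau\le1/2$, as one sees by evaluating the eigenfunction where its modulus is largest. The spectral gap of that walk is therefore at least $1-2^{-1/\tau}\ge1/(2\tau)$. Since $\mu\ge\pi$, its Dirichlet form is at most $2Z{\cal E}$, and so
\begin{equation}
\label{poincare}
{\rm Var}_\pi\, g\le4Z\tau\,{\cal E}(g).
\end{equation}
Also ${\rm Var}_\nu\, g\le(\kappa/Z){\rm Var}_\pi\, g$, so $P$ has gap at least $1/(4\kappa\tau)$. As $\nu(x)\ge e^{-L}/(\kappa N)$, a burn-in of $\lceil4\kappa\tau[L+\ln(100\kappa N)]\rceil$ steps brings the walk within total variation distance $0.01$ of $\nu$.

Let $p_i=\rho_i/(Z\theta_i)$ be the probability of macrostate $i$ under $\nu$, and let $\phi_i(x)=\delta_{i,i(x)}/p_i-1$. For any $g$, $\nu(\phi_ig)$ is the average of $g$ over macrostate $i$ minus $\nu(g)$. If $\pi(g)=0$, the squares of these two terms are at most $N\pi(g^2)$ and $\kappa\pi(g^2)$. Equation~(\ref{poincare}) then gives
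\[
\nu(\phi_ig)^2\le4N\,{\rm Var}_\pi\, g\le16N\kappa\tau\,{\cal E}(g),
\]
and adding a constant to $g$ changes nothing. For $g=\sum_{n\ge0}P^n\phi_i$ we have ${\cal E}(g)=\nu(\phi_ig)$, hence $\sum_{n\ge0}\nu(\phi_iP^n\phi_i)\le16N\kappa\tau$. All terms of this sum are nonnegative. The histogram $h_i$ of a stationary run of $t$ steps thus satisfies
\begin{equation}
\label{variance}
\mathbf{E}\Big(\frac{h_i}{tp_i}-1\Big)^2\le\frac{32N\kappa\tau}{t}.
\end{equation}
By Markov's inequality, $\rho'_i=\theta_ih_i$ has error at most $\epsilon$ with probability at least $0.99$ once $t\ge CN\kappa\tau/\epsilon^2$.

For small $\epsilon$ it pays to change the weights once. Take $t=CN\kappa\tau$, and let $F_i(x)$ be the probability that $|h_i/(tp_i)-1|>1/2$ in a run started at $x$. Equation~(\ref{variance}) gives $\nu(F_i)\le0.01$. If the run is preceded by $t'=C\kappa\tau\ln N$ unrecorded steps, this probability becomes $P^{t'}F_i(x)$, whose variance under $\nu$ is at most $10^{-5}/N$ by the bound on the gap. Chebyshev's inequality shows that, with probability at least $0.98$, the configuration $x$ reached after burn-in has $P^{t'}F_i(x)\le0.1$ for all $i$. Launch $C\ln N$ independent runs from this $x$, and take for each $i$ the median of $\theta_ih_i$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the medians form a guess that is off by at most $3$. A final run with that guess frozen completes the proof of the following upper bounds.

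\begin{theorem}
\label{upper}
Under conditions~(\ref{range}), a run with frozen weights gives $T\le C\kappa\tau(L+N/\epsilon^2)$. One change of weights gives $T\le C\tau(\kappa L+\kappa N\ln N+N/\epsilon^2)$.
\end{theorem}

Both lower bounds use a random system, the guess $\theta_i=1$, and the following test. Suppose that at least $N/3$ disjoint pairs of macrostates have sizes in the ratio $(1+\delta):(1-\delta)$ with $\delta\ge10\epsilon$, and that independent fair coins decide which member of each pair is the larger. Call a pair {\em missed} if the output does not give its larger member a strictly larger value. For every $A$, one member of a missed pair has $|A\rho'_i/\rho_i-1|\ge\delta$. An output with error at most $\epsilon$ therefore misses at most $N/100$ pairs, which is at most $3\%$ of them. Hence an algorithm that succeeds with probability $2/3$ must have
\begin{equation}
\label{test}
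\mathbf{E}\{\text{fraction of pairs missed}\}<0.37 .
\end{equation}

The cost of the measurements follows from Assouad's method~\cite{Tsybakov}. Take $1/\delta=\lfloor1/(10\epsilon)\rfloor$, so that $10\epsilon\le\delta\le\min\{20\epsilon,1/2\}$, and allow $T_1=\lfloor N\tau/(2000\delta^2)\rfloor$ trial moves. Form $\lfloor N/2\rfloor$ pairs with sizes $(1\pm\delta)R_1$, where $R_1=100(T_1+1)^2/\delta$, and give size $R_1$ to any macrostate left over. These sizes are below $e^L$ by conditions~(\ref{range}). A trial move returns a uniform element of $\Omega$ with probability $5/\tau$, and otherwise returns $x$ itself. Acceptance probabilities are at least $1/3$, so two flat-histogram walks can be made to meet with probability $5/(3\tau)$ at each step. Since $e^{-5/3}<1/4$, the system is admissible.

Except with probability $0.01$, no uniform draw repeats an earlier configuration, so we may treat every such draw as new. Flipping one coin then changes the law of each answer by a relative entropy
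\[
\frac5\tau\,\frac{2\delta}{N}\ln\frac{1+\delta}{1-\delta}\le\frac{40\delta^2}{N\tau},
\]
and the law of the whole run by at most $0.02$. By Pinsker's inequality the two runs are within total variation distance $0.1$. Each pair is thus missed with probability at least $0.45-0.01$, which violates Eq.~(\ref{test}). This proves:

\begin{theorem}
\label{measure}
Under conditions~(\ref{range}), $T\ge cN\tau/\epsilon^2$.
\end{theorem}

We turn to the cost of the initial accumulation. The system will consist of a small {\em maze}, which contains the initial configuration, and a {\em bulk}, which contains almost all configurations and so determines $\rho$. Inside the maze, the macrostates returned by trial moves are pure noise. There are two ways out. The long way takes about $L$ slow moves, which are available only in a few secret macrostates called keys. The short way uses all the keys in order before a random reset erases the progress. The exact weights hold the walker on the keys for a fixed fraction of the time, and it takes the short way. An algorithm that does not know the keys makes slow moves about $\kappa$ times less often. It loses the race against the resets and must take the long way. The race is a form of kinetic proofreading~\cite{Hopfield}.

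Assume $\kappa\ge C_0(\ln L)^{10}$, and set
\begin{gather*}
D=\lfloor\sqrt\kappa/32\rfloor,\quad s=\tau/1000,\quad \ell=\lfloor L\rfloor,\\
m=\lceil2\log_2L\rceil,\quad T_0=\lfloor10^{-6}D^2s\ell\rfloor,\\
M=100(T_0+1)^2,\quad \lambda=1/(22s),\quad r_j=j^5/s .
\end{gather*}
We choose the absolute constant $C_0$ so that $D\ge176m^5$. Note that $D^2\le s$, $D^2\le N/1000$ and $T_0\ge c\kappa L\tau$.

Label $D^2$ {\em inner} macrostates by pairs $(a,b)\in\{1,\dots,D\}^2$, and call the others {\em outer}. Choose $a_0$ uniformly, and independently choose a uniform sequence of distinct values $b_1,\dots,b_m$. The macrostate $(a_0,b_j)$ is {\em key $j$}. Put $\alpha_{a_0}=1$ and $\beta_{b_j}=j^{-2}$, and let all other $\alpha_a$ and $\beta_b$ equal $1/D$.

The maze is a union of cells $(u,z;a,b)$, with {\em level} $0\le u\le\ell$ and {\em height} $0\le z\le m-1$. Such a cell contains $M2^{u-z+m}$ configurations, all in macrostate $(a,b)$. Every inner macrostate thus has the same number $V\le M2^{\ell+m+2}$ of configurations in the maze. With $R=100\tau V$, we add bulk configurations to it until its size is
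\begin{equation}
\label{sizes}
\rho_{(a,b)}=R/(\alpha_a\beta_b).
\end{equation}
The outer macrostates lie entirely in the bulk. They form at least $N/3$ pairs with sizes $D^2R$ and $3D^2R$, ordered by fair coins, and any macrostate left over has size $D^2R$. All sizes lie between $R$ and $3D^2R$, so $\theta_i=1$ is off by at most $\kappa$. Moreover $3D^2R\le C\tau^6L^42^L\le e^L$ by conditions~(\ref{range}). The initial configuration lies in the cell $(0,0;1,1)$.

A trial move from the cell $(u,z;a,b)$ selects a destination by one of the following mutually exclusive rules, and returns a uniform configuration of that destination.
\begin{enumerate}
\item With probability $1/4$, redraw $a$ uniformly. With probability $1/4$, redraw $b$ uniformly.
\item With probability $\lambda$, {\em reset} the height: keep $u,a,b$, and redraw $z$ from the law $q(z)\propto2^{-z}$ on $\{0,\dots,m-1\}$.
\item If $(a,b)$ is key $j$ and $z=j-1$, then with probability $r_j$ {\em ascend rung $j$}, to $(u+1,j;a,b)$. If $j=m$ or $u=\ell$, the ascent leads instead to the bulk part of macrostate $(a,b)$.
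\item If $(a,b)$ is key $j$, $z=j$ and $u\ge1$, then with probability $r_j$ descend to $(u-1,j-1;a,b)$.
\item Otherwise keep the same cell.
\end{enumerate}
This is well defined because $\lambda+r_m\le1/2$. Within the maze $Q$ is symmetric, since rules 1, 3 and 4 connect cells of equal size with equal probabilities, and in rule 2 the law $q$ is proportional to the size of the destination.

For $x$ in the bulk and $y$ in the maze, put $Q(x,y)=Q(y,x)$. The total probability of proposing a maze configuration from $x$ is then at most $V/(R-V)\le1/(99\tau)$. In addition, $x$ proposes each bulk configuration with probability $1/(6ND^2R)$, which adds up to at most $1/2$. The remaining probability goes to $x$ itself. This completes the definition of a symmetric $Q$.

We now check that the flat-histogram walk mixes in $\tau$ steps, for every choice of keys and coins. Suppress the resets for the moment, by giving their probability to rule 5, and stop the walk when it enters the bulk. Then $u-z$ is conserved. The walk on the cells with a given $u-z$ is reversible with weights $\alpha_a\beta_b$, by Eq.~(\ref{sizes}). By symmetry we may lump together all $a\ne a_0$, and also all $b\notin\{b_1,\dots,b_m\}$. The lumped states at one height have total weight at most $2(1+\sum_jj^{-2})<6$.

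Regard the lumped walk as an electrical network, in which the conductance of a transition is the weight of its initial state times its probability. Before lumping, a change from $a$ to $a'$ has conductance $\beta_b\min\{\alpha_a,\alpha_{a'}\}/(4D)$, and similarly for $b$. After lumping, a change from $a\ne a_0$ to $a_0$ has conductance at least $(D-1)/(4D^2m^2)$. At $a=a_0$, a change between two keys has conductance at least $1/(4Dm^2)$, and a change from the remaining values of $b$ to a key has conductance $(D-m)/(4D^2)$. All three are at least $1/(8Dm^2)$. Any state is therefore joined to any key at the same height by a path of resistance at most $16Dm^2$. Rung $j$ has conductance $r_jj^{-2}=j^3/s$. Following keys and rungs upward, we see that the effective resistance from a state of height $z$ to the bulk is at most
\[
16Dm^3+s\sum_{j>z}j^{-3}.
\]
From any start, the expected number of visits to a state before absorption is at most its weight times its effective resistance to the absorbing set~\cite{Levin}. Summing over states bounds the mean time to reach the bulk by
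\begin{equation}
\label{exit}
96Dm^4+6s\sum_{j\ge1}j^{-2}\le11s,
\end{equation}
where we used $96Dm^4\le D^2\le s$.

Now restore the resets. They preserve the macrostate and are always accepted. By Eq.~(\ref{exit}), from any start the mean time until either a reset or an exit is at most $11s$, and the reset comes first with probability at most $11s\lambda=1/2$. The mean time to reach the bulk is thus at most $22s$. By Markov's inequality the walk reaches the bulk within $440s$ steps, except with probability $0.05$. It leaves again before time $\tau$ with probability at most $1/99$.

In the bulk, acceptance probabilities are at least $1/(3D^2)$, and there are at least $2ND^2R/3$ outer configurations. Two walks that are both in the bulk can therefore be made to meet at the next step, in a uniform outer configuration, with probability at least $1/(27D^2)$. Since $\lceil440s\rceil+100D^2\le\tau$, two walks with arbitrary starts can be coupled so that they differ at time $\tau$ with probability at most
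\[
2(0.05+1/99)+e^{-100/27}<1/4 .
\]
The system is admissible.

It remains to show that an algorithm with $T_0$ trial moves is unlikely to leave the maze. As in lower bounds for traversing graphs with randomly named vertices~\cite{Childs}, we let the algorithm build its tree of moves first, and place the tree in the system afterwards. Run the algorithm against a simulator that answers every trial move with a new configuration. To produce its macrostate, the simulator redraws $a$ with probability $1/4$, redraws $b$ with probability $1/4$, and otherwise changes nothing. Call a move of the last kind {\em quiet}. The run yields an output and a rooted tree with at most $T_0$ edges, one for each move. Both are independent of the keys and the coins.

Next draw the keys, and mark the quiet edges independently. A quiet edge gets a reset mark with probability $2\lambda$, and this mark carries a value drawn from $q$. If the macrostate of the edge is key $j$, it gets a rung mark instead with probability $2r_j$. Starting from $(0,0)$ at the root, the marks determine $(u,z)$ along each branch through rules 2--4, until the branch enters the bulk. A rung mark has no effect where neither rule 3 nor rule 4 applies. If the same random choices are made in chronological order, they generate the cells with exactly the probabilities of rules 1--5. The true and simulated runs can thus be coupled so that they agree until a maze configuration repeats or the bulk is entered. Every cell has at least $M$ elements, so a repetition has probability at most $(T_0+1)^2/M=0.01$.

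Fix the tree and a quiet edge $e$, and consider only the quiet edges on the path from the root to $e$. Suppose that $e$ is an ascent of rung $j$. Let $z_0$ be the value of the last reset mark before $e$, with $z_0=0$ if there is none, and put $k=\max\{0,j-1-z_0\}$. After that reset the height changes in unit steps, and just before $e$ it equals $j-1$. Hence there are $k+1$ edges after the reset, the last of them $e$, that ascend rungs $j-k,\dots,j$ in this order.

We take a union bound over $z_0$ and over the positions of these edges. The macrostates of $k+1$ given edges are the keys $j-k,\dots,j$ with probability at most
\[
\frac1D\cdot\frac1{D(D-1)\cdots(D-k)}\le\frac1{D^2}\Big(\frac2D\Big)^k .
\]
Given the keys, three more events are needed. They concern disjoint sets of edges and so are independent. First, the marks preceding the first chosen edge must give the value $z_0$, which has probability at most $2^{-z_0}$. Second, the chosen edges must carry rung marks, which has probability at most $2r_j(2r_m)^k$. Third, the edges between them must carry no reset mark, which costs a factor $1-2\lambda$ for each such edge. Summing this last factor over the lengths of the $k$ gaps gives at most $(2\lambda)^{-k}$. Each of the $k$ earlier ascents therefore contributes a factor $2r_m/(D\lambda)=44m^5/D\le1/4$, and
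\begin{align}
\mathbf{P}\{e\text{ ascends rung }j\}
&\le\frac{2r_j}{D^2}\sum_{z_0\ge0}2^{-z_0}4^{-\max\{0,j-1-z_0\}}\nonumber\\
&\le\frac{12\,j^5\,2^{-j}}{D^2s}.
\label{ascent}
\end{align}
This holds for every edge of every tree, so cloning and restarting walkers cannot improve it.

To enter the bulk, the tree must contain either more than $\ell$ ascents or an ascent of rung $m$. Since $\sum_jj^52^{-j}=1082$, Eq.~(\ref{ascent}) bounds the expected number of ascents by $13000\,T_0/(D^2s)\le0.013\,\ell$. The first possibility thus has probability at most $0.013$. The second has probability at most $m^52^{-m}\ell\le m^5/L$, which is below $0.007$ for $L\ge L_0$. With probability at least $0.97$, then, the true run agrees with the simulated one and stays in the maze. The simulated output is independent of the coins, so it misses each outer pair with probability at least $1/2$. The true output misses each of them with probability at least $0.47$. This violates Eq.~(\ref{test}), with $\delta=1/2$, and gives our main result.

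\begin{theorem}
\label{accumulate}
Under conditions~(\ref{range}), if $\kappa\ge C_0(\ln L)^{10}$, then $T\ge c\kappa L\tau$. More precisely, there is a random admissible system, with guess $\theta_i=1$ and a specified initial configuration, on which every algorithm limited to $c\kappa L\tau$ trial moves sees at most $N/1000$ macrostates with probability at least $0.97$.
\end{theorem}

Combining the three theorems, and writing $\asymp$ for equality up to constant factors, we obtain:

\begin{corollary}
\label{sharp}
Under the hypotheses of Theorem~\ref{accumulate},
\[
T\asymp\tau\,(\kappa L+N/\epsilon^2)
\]
if $L\ge N\ln N$. For fixed $\epsilon$ the same holds whenever $L\ge N$, with constants depending on $\epsilon$, and frozen weights are optimal.

In particular, let $L=\tau=N\to\infty$ with $\epsilon\le1/20$ fixed. Then $T\asymp N^2$ for fixed $\kappa\ge3$, and $T\asymp\kappa N^2$ for $C_0(\ln N)^{10}\le\kappa\le N$. An algorithm that is given no guess needs at least $cN^3$ trial moves in the worst case.
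\end{corollary}

The last assertion holds because the hard system for $\kappa=N$ comes with the constant guess, which carries no information.

The example also shows where the assumption of independent records fails. Under that assumption, the count in Eq.~(6) of Ref.~\cite{ZB} says that about $\sum_i\log_f(\rho_i/\min_j\rho_j)$ records reach every macrostate. For our system this is at most $N\log_f\kappa$. With $L=\tau=\kappa=N$, $f=e$, and $S$ of order $\tau$, it amounts to $O(N^2\ln N)$ trial moves, while Theorem~\ref{accumulate} requires $cN^3$. A separation $S$ that decorrelates the records under the final weights can thus be far too short during the accumulation.

Nor is it enough for a guess to be accurate on most macrostates. By Eq.~(\ref{sizes}), the constant guess is off by at most $3$ once $(m+1)D=O(\sqrt\kappa\ln L)$ macrostates are removed. The broad histogram method~\cite{Oliveira} does not escape Theorem~\ref{accumulate} either. It uses the exact probabilities of proposing each macrostate from the current configuration, but in the maze these depend only on $(a,b)$, so the simulator can supply them too.

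The scope of these conclusions is limited in three ways. The hard system is artificial and our constants are large, so nothing follows for a particular lattice model. Its initial configuration is atypical of its macrostate; this does not delay the flat-histogram walk, but Theorem~\ref{accumulate} does not apply to algorithms that can draw uniform configurations or inspect their internal structure. Finally, we prove no upper bound for $\kappa>N$, and our bounds need not match for $\kappa<C_0(\ln L)^{10}$.

In conclusion, we have found the worst-case cost of computing a density of states from black-box trial moves and an arbitrary initial configuration, in the range of Corollary~\ref{sharp}. The three questions have the following answers in this model: (i) When the entropy and the flat-histogram mixing time equal $N$, no algorithm improves the order $N^3$ without a guess, or the order $N^2$ with a guess off by a constant factor. (ii) The cost of accumulation grows linearly with the largest ratio by which the guess is wrong. (iii) At fixed accuracy, and up to $\kappa=\min\{N,\tau\}$, no rule for adapting the weights beats $f=1$ by more than a constant factor. Any general guarantee that the WL algorithm does better in this range must use more about the system, or about the initial configuration, than $N$, $L$, $\kappa$ and $\tau$.

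\begin{thebibliography}{99}

\bibitem{WL} F. Wang and D. P. Landau, Phys. Rev. Lett. {\bf 86}, 2050 (2001).

\bibitem{Berg} B. A. Berg and T. Neuhaus, Phys. Rev. Lett. {\bf 68}, 9 (1992).

\bibitem{Jacob} P. E. Jacob and R. J. Ryder, Ann. Appl. Probab. {\bf 24}, 34 (2014).

\bibitem{Fort} G. Fort, B. Jourdain, E. Kuhn, T. Leli\`evre, and G. Stoltz, Math. Comp. {\bf 84}, 2297 (2015).

\bibitem{Dayal} P. Dayal {\em et al.}, Phys. Rev. Lett. {\bf 92}, 097201 (2004).

\bibitem{ZB} C. Zhou and R. N. Bhatt, Phys. Rev. E {\bf 72}, 025701(R) (2005); arXiv:cond-mat/0306711.

\bibitem{ZS} C. Zhou and J. Su, Phys. Rev. E {\bf 78}, 046705 (2008).

\bibitem{HK} D. G. Harris and V. Kolmogorov, ACM Trans. Algorithms {\bf 21}, no.~1 (2024).

\bibitem{Guo} H. Guo, H. Liu, X. Yang, Y. Yin, and Y. Zhang, {\em Optimal simulated annealing for partition function estimation}, arXiv:2609.20337.

\bibitem{Golowich} N. Golowich, A. Moitra, and D. Rohatgi, {\em The power of test-time training for approximate sampling}, arXiv:2606.11437.

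\bibitem{Ding} J. Ding and Y. Peres, {\em Sensitivity of mixing times}, Electron. Commun. Probab. {\bf 18} (2013); arXiv:1304.0244.

\bibitem{Hermon} J. Hermon and Y. Peres, {\em On sensitivity of mixing times and cutoff}, Electron. J. Probab. {\bf 23} (2018); arXiv:1610.04357.

\bibitem{Holley} R. Holley and D. Stroock, J. Stat. Phys. {\bf 46}, 1159 (1987).

\bibitem{Kipnis} C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. {\bf 104}, 1 (1986).

\bibitem{Tsybakov} A. B. Tsybakov, {\em Introduction to Nonparametric Estimation} (Springer, New York, 2009), Chap.~2.

\bibitem{Hopfield} J. J. Hopfield, Proc. Natl. Acad. Sci. USA {\bf 71}, 4135 (1974); T. W. McKeithan, {\em ibid.} {\bf 92}, 5042 (1995).

\bibitem{Levin} D. A. Levin and Y. Peres, {\em Markov Chains and Mixing Times}, 2nd ed. (American Mathematical Society, Providence, 2017), Chap.~9.

\bibitem{Childs} A. M. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, and D. A. Spielman, in {\em Proceedings of the 35th ACM Symposium on Theory of Computing} (2003), p.~59.

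\bibitem{Oliveira} P. M. C. de Oliveira, T. J. P. Penna, and H. J. Herrmann, Braz. J. Phys. {\bf 26}, 677 (1996).

\end{thebibliography}

\end{document}
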